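# Fundamental Limits of Implicit Semantic-aware Communication: Reasoning Threshold and Context–Error Tradeoff

Claude

*Autonomous unpublished manuscript*

**Abstract**—In implicit semantic-aware communication, a source user maps knowledge entities to constellation points, and the destination repairs channel errors by reasoning over a knowledge graph with a policy learned by imitation. Large gains have been measured, but the limits of this architecture have remained unknown. We determine its asymptotically optimal symbol error rate on a class of graphs that includes almost every graph with a prescribed bounded and balanced degree profile. The result holds for every Markov policy whose transition probabilities are bounded below. Let $n$ be the number of entities, $h$ the causal entropy of the policy, and $C$ the channel capacity. If $C>h$, reasoning alone attains the Shannon limit: one fixed random constellation gives a vanishing error rate. An imitated policy suffices whenever its cross-entropy is below $C$. If $C<h$, no constellation degrades gracefully: even a list of $o(n)$ guesses misses the true entity. Encoders that also see the preceding $m$ entities can do better, and their optimal error rate tends to $(h-C)/(h-\min\{\kappa,C\})$, where $\kappa=\lim(\log n)/m$.

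**Index Terms**—Semantic communication, knowledge graph, imitation learning, causal entropy, joint source–channel coding.

## I. Introduction

Shannon showed that a source can be delivered reliably when its entropy rate is below the channel capacity [1]. His scheme encodes long blocks. He also noted that redundancy left in a source, such as that of English text, helps a receiver to overcome noise.

Implicit semantic-aware communication turns the second observation into an architecture. Xiao, Sun, Shi and Niyato [2] model a message as a reasoning path in a knowledge graph. Each entity is mapped to a low-dimensional constellation, and the destination learns the source's reasoning policy by maximum causal entropy imitation. Using this policy to restore corrupted entities improves the symbol error rate by up to 25.8 dB in their experiments. Their constellation places similar entities close together, so that the remaining errors should be semantically mild.

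This design raises three questions. First, how much of the gain of channel coding can reasoning provide? Second, how accurate must the imitation be? Finally, when the channel is too weak, can a well-designed encoder still deliver part of the meaning?

In this paper, we answer these questions for large sparse knowledge graphs. Suppose that the encoder sees the current entity and the $m$ preceding ones, and that $(\log n)/m\to\kappa\in[0,\infty]$. A constellation is the case $m=0$. We prove that the least possible symbol error rate converges to

$$
P^*(C,h,\kappa)=\begin{cases}0,& C>h,\\[3pt] \dfrac{h-C}{h-\min\{\kappa,C\}},& C<h.\end{cases}\tag{1}
$$

Our contributions are the following.

1. *A strong converse for all constellations:* When $C<h$, no constellation lets the destination confine a typical entity to a vanishing fraction of the graph.
2. *A coding theorem for imitated reasoning:* A fixed random constellation is reliable whenever the cross-entropy of the imitated policy is below $C$. It follows that the maximum causal entropy is exactly the capacity needed to serve all users consistent with the observed behavior.
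3. *The exact context–error tradeoff:* We prove (1), and show that it is unchanged if errors of $o(\log n)$ hops are forgiven.

Section II reviews earlier work. Sections III and IV give the model and the problem. Section V states the theorems, Section VI evaluates them, and Section VII concludes. All proofs are in the appendices.

## II. Related Work

**Semantic Communication:** The architecture of [2] was developed further in [3] and extended to hypergraphs in [4]. In these works the error-correction gain is evaluated experimentally. Yue et al. [5] describe a source model as an implicit code, and list its performance limits and the effect of model mismatch as open problems. Xu [6] gives coding theorems for knowledge bases under a deductive fidelity criterion, using block codes.

**Joint Source–Channel Coding:** Decoding with residual source redundancy is classical [7]. Uncoded transmission is optimal for specially matched sources and channels [8]. Convolutional and sliding-block codes approach the Shannon limit as their memory grows [9], [10], and time-invariant convolutional codes suffice for channel coding [11]. Theorem 2 belongs to this random trellis tradition, but its trellis is the given graph and the encoder adds no memory. Near-optimal finite-window codes for a fixed Markov source are constructed in [12]. A resynchronization cost amortized over a window, similar in spirit to the $\kappa$ in (1), appears in streaming over burst erasures [13].

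**Inference and Mixing on Graphs:** All-or-nothing transitions are known for specified random observation models, including a walker on a tree [14] and noiseless discrete channels [15]. Our converse instead covers every encoder. Sharan et al. [16] bound the information in the outputs of walks on random graphs of polynomial degree. The entropic time $(\log n)/h$ governs mixing for randomly wired chains [17] and certain covered expanders [18]; see also [19] for cutoff under a combinatorial expansion condition. Lemma 8 is an estimate of this type in which the policy may be chosen after the graph. Our main tool, Lemma 2, has the form of Lindley's queueing recursion [20] and remains valid under conditioning on channel outputs. We know of no earlier result giving (1).

## III. Knowledge Graph and Channel Model

Logarithms are natural unless a base is shown. The system has four components.

1. **Knowledge graph:** $G_n$ is a directed graph on $n$ entities, without loops or parallel relations. Walks follow the directions of relations. Distances, balls and cycles ignore directions, and two opposite relations form a cycle. A ball includes all relations between its entities.
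2. **Source user:** It produces a walk $(V_t)$. An encoder with *context* $m$ sends $X_t=f_t(V_{t-m},\dots,V_t)$ for $t=1,\dots,T$. The maps $f_t$ are arbitrary. A *fixed constellation* is the special case $X_t=f(V_t)$.
3. **Channel:** It is memoryless, with a finite input alphabet, output densities $W(y|x)$ and capacity $C>0$. QAM over a Gaussian or memoryless fading channel is an example.
4. **Destination user:** It knows $G_n$ and the encoder, and observes $Y=(Y_1,\dots,Y_T)$.

Let $P_X$ be a capacity-achieving input law, $W^*$ its output density, and $\iota(x;y)=\log(W(y|x)/W^*(y))$. Under each input $x$, the variable $\iota(x;Y)$ is integrable with mean at most $C$ [21]. By the $L^1$ law of large numbers, there is a function $\omega(j)=o(j)$ such that every sequence of at most $j$ inputs satisfies

$$
\mathbb E\Big(\sum_t\iota(x_t;Y_t)-jC\Big)^+\le\omega(j).\tag{2}
$$

We make three assumptions on the sequence $(G_n)$.

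**Assumption 1 (Expansion).** Out-degrees are at least 2, and in- and out-degrees are at most a constant $\Delta$. For a constant $\gamma>0$, at least $\gamma\min\{|A|,n-|A|\}$ relations enter each set $A$ from outside.

**Assumption 2 (Sparsity).** For each $\varepsilon>0$ there is $\theta>0$ such that, for large $n$, every set of $s\le\theta n$ entities spans at most $(1+\varepsilon)s$ relations.

**Assumption 3 (Few short cycles).** There are integers $k_n$ with $k_n/\log\log n\to\infty$ such that every ball of radius $k_n$ contains at most one cycle, and all but $o(n)$ of these balls are trees.

**Proposition 1.** *Prescribe any degrees $2\le d_v\le\Delta$. Let $G_n$ be uniformly random among graphs in which each $v$ has in- and out-degree $d_v$. Then Assumptions 1–3 hold with probability tending to one.*

*Proof:* See Appendix A.

From now on $(G_n)$ is any deterministic sequence satisfying the assumptions.

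## IV. Semantic Representation and Problem Formulation

### A. Reasoning Paths

Fix $p_0>0$. A policy $\pi(v|u)$ is *admissible* if it moves along relations and gives each of them probability at least $p_0$. Its probabilities are then at most $1-p_0$. They may otherwise depend on the entity and the graph in any way.

The source follows an admissible expert policy $\pi_E$. By Assumption 1 it has a unique stationary law $\mu$, and we let $(V_t)_{t\in\mathbb Z}$ be the stationary chain. Its causal entropy per step is

$$H(\pi_E)=\mathbb E[-\log\pi_E(V_1|V_0)].$$

### B. Semantic Distance

We assess an admissible imitated policy $\pi_D$ by

$$\Gamma(\pi_E,\pi_D)=\mathbb E[-\log\pi_D(V_1|V_0)],$$

the per-step conditional form of the cross-entropy distance in [2].

To allow approximate recovery of entities, we let the decoder output a list $L_t(Y)$ of at most $\Lambda$ entities for each $t$. Time $t$ is a *hit* if $V_t\in L_t(Y)$. Exact recovery corresponds to $\Lambda=1$. Recovery within $r$ hops is covered by $\Lambda=(2\Delta)^{r+1}$.

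### C. Problem Formulation

We study

$$
P_e(m,\Lambda)=\inf\ \frac1T\sum_{t=1}^T\Pr\big(V_t\notin L_t(Y)\big).
$$

The infimum is over all encoders with context $m$ and all list decoders. Both may depend on $G_n$ and $\pi_E$. Throughout, the channel is fixed and

$$n\to\infty,\qquad T/\log n\to\infty,\qquad H(\pi_E)\to h.$$

## V. Limits of Reasoning-based Semantic-aware Communication

### A. Channels Below the Causal Entropy

**Theorem 1.** *Let $C<h$. If $\Lambda e^{(C+\delta)m}=o(n)$ for some $\delta>0$, then $P_e(m,\Lambda)\to1$.*

*Proof:* See Appendix B.

For $m=0$, the theorem covers all lists of size $o(n)$. The decoded entity is therefore typically at least $(1-o(1))\log n/\log(2\Delta)$ hops from the true one. This holds for every constellation, including learned and similarity-preserving ones, however small the deficit $h-C$ is.

The reason is that walks leaving a small set of a sparse graph rarely merge. While the destination's candidates form a small set, its uncertainty grows by $h$ per step and the channel removes at most $C$. The same is true in reversed time.

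### B. Reasoning with an Imitated Policy

Draw the points $f(v)$ independently from $P_X$, independently of the message. The *reasoning decoder* cuts $[1,T]$ into segments with lengths in $[N_0,2N_0)$, where $N_0=\min\{T,\lceil\log^2n\rceil\}$. On each segment it assumes a uniform first entity followed by steps of $\pi_D$, and outputs the most probable entity at each time. The forward–backward algorithm does this in $O(\Delta n)$ operations per transmitted entity.

**Theorem 2.** *If $\limsup\Gamma(\pi_E,\pi_D)<C$, then the symbol error rate of the reasoning decoder, averaged over $f$, tends to zero.*

*Proof:* See Appendix C.

Thus almost every such constellation is reliable, although each of its points is shared by a constant fraction of all entities. Perfect imitation is unnecessary: the excess cross-entropy only has to fit within the margin $C-h$.

The theorem also gives an operational meaning to the learning objective of [2]. Let $\mathcal P_n$ be a nonempty class consisting of all admissible policies whose occupancy measures $c(u,v)=\mu(u)\pi(v|u)$ satisfy given linear equations, such as matched feature averages.

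**Corollary 1.** *Let $\pi^*$ maximize $H$ over $\mathcal P_n$, and suppose $H(\pi^*)\to h^*$. If $C>h^*$, the conclusion of Theorem 2 holds with $\pi_D=\pi^*$ for every choice of $\pi_E\in\mathcal P_n$. If $C<h^*$, every constellation and decoder have error rate tending to one for $\pi_E=\pi^*$.*

*Proof:* We use the known minimax property of maximum entropy [22], [23]. The occupancy measures form a compact convex set and are positive on every relation. On this set $\partial H/\partial c(u,v)=-\log\pi(v|u)$. First-order optimality therefore gives $\Gamma(\pi_E,\pi^*)\le H(\pi^*)$. Now apply Theorems 2 and 1. ∎

### C. The Exact Context–Error Tradeoff

**Theorem 3.** *Suppose that $C\ne h$, $(\log n)/m\to\kappa\in[0,\infty]$ and $1\le\Lambda\le n^{o(1)}$. Then $P_e(m,\Lambda)\to P^*(C,h,\kappa)$, as defined in (1).*

*Proof:* See Appendix D.

The formula can be read as follows when $\kappa<C<h$. An isolated run of $L$ entities costs $\log n+hL$ nats. The converse shows that essentially only $L+m$ channel symbols can carry information about it. The longest deliverable run thus solves $\log n+hL=C(L+m)$, and the best scheme delivers a fraction $L/(L+m)$ of the path.

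*Remark 1 (Delay).* For $C<h$, Theorem 3 also holds if the encoder sees the entire past but $L_t$ must be produced by time $t+m$. This is shown at the end of Appendix D.

*Remark 2 (Structure is needed).* Take a $\Delta$-regular $G_n$ with the uniform policy. Let $G'$ have as entities the walks of length $m=\lceil\alpha\log n\rceil$, each related to its one-step shifts. The entropy is unchanged, and context $0$ on $G'$ is context $m$ on $G_n$. If $h/2<C<h$ and $\alpha$ is large, the runs above satisfy $\lim L/m>1$. A positive fraction of the entities of $G'$ is then recovered. So Theorem 1 does not extend to all bounded-degree graphs.

## VI. Numerical Results

Table I evaluates (1) for a policy with one bit of causal entropy. The entries are limits, not simulations.

**Table I. Optimal error rate with context $m=\alpha\log_2n$.**

| $C$ (bits) | $\alpha=0$ | $\alpha=1$ | $\alpha=2$ | $\alpha=4$ | $\alpha\to\infty$ |
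|---|---|---|---|---|---|
| 1.10 | 0 | 0 | 0 | 0 | 0 |
| 0.90 | 1 | 1 | 0.200 | 0.133 | 0.100 |
| 0.75 | 1 | 1 | 0.500 | 0.333 | 0.250 |
| 0.50 | 1 | 1 | 1 | 0.667 | 0.500 |

A capacity deficit of ten percent costs a long-context encoder a tenth of the entities. It costs a constellation all of them.

## VII. Conclusion

On typical sparse knowledge graphs, reasoning can replace channel coding up to capacity, even with an imperfect imitation of the source. On weaker channels, partial recovery requires a context longer than $(\log n)/C$, and (1) gives the exact return on that context. These results are asymptotic. They do not cover graphs with unbounded hubs or dense communities, so they do not predict the finite-size measurements in [2]. Those graphs, and rates of convergence, remain open.

## Appendix A: Proof of Proposition 1

Let $D=\sum_vd_v$, and match $D$ outgoing stubs to $D$ incoming stubs uniformly. For bounded degrees the result is simple with probability bounded away from zero [24], and is then uniform. So it suffices to work in this model.

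A set $A$ of size $s$ and volume $a=\sum_{v\in A}d_v$ spans at least $i$ relations with probability at most

$$
\binom ai^2\Big/\binom Di\le2^{\Delta s}(\Delta s/n)^i.\tag{3}
$$

The expected number of such sets of size $s$ is thus at most $c^s(\Delta s/n)^{i-s}$, where $c=e\Delta2^\Delta$.

*Assumption 2.* Take $i=\lceil(1+\varepsilon)s\rceil$ and choose $\theta$ with $c(\Delta\theta)^\varepsilon\le1/2$. The sum over $s\le\theta n$ tends to zero by dominated convergence.

*Assumption 3.* Let $k=\lceil\sqrt{\log n}\rceil$ and consider a breadth-first spanning tree of a ball. Two extra relations give a set of $s\le4k+1$ entities spanning at least $s+1$ relations. The expected number of these sets is $n^{-1+o(1)}$. One extra relation puts the center in a set of $s\le2k+1$ entities spanning at least $s$ relations. The expected number of such centers is $n^{o(1)}$.

*Assumption 1.* Equally many relations enter and leave $A$, so assume $s\le n/2$. Take $\theta$ from Assumption 2 with $\varepsilon=1/2$. If $s\le\theta n$, at least $s/2$ relations enter $A$.

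Otherwise $x=a/D$ is bounded away from 0 and 1. Let $H_2$ denote binary entropy. There are at most $e^{DH_2(x)/2}$ sets of volume $a$, because each contributes $e^{-DH_2(x)/2}$ to the expansion of

$$\prod_v\big(x^{d_v/2}+(1-x)^{d_v/2}\big)\le1.$$

For $i=a-\lceil\gamma n\rceil$ with $\gamma$ small, the left side of (3) is at most $e^{-3DH_2(x)/4}$. A union bound completes the proof. ∎

## Appendix B: Proof of Theorem 1

We write $P(Z|O)$ for the conditional probability of the realized value of $Z$, and $p$ for densities of outputs. Outputs with times outside $[1,T]$ are omitted.

Call a random variable $S$ *light* if $\mathbb Ee^S\le1$. Then $\mathbb ES^+\le1$. We use two kinds of light variables:

- the logarithm of the ratio of any probability density to the true one, both possibly conditional, evaluated at the outcome;
- the variable equal to $-\log P(Z|O)-\log M$ on $\{Z\in\mathcal S\}$ and to $-\infty$ elsewhere, where $\mathcal S$ is determined by $O$ and $|\mathcal S|\le M$.

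For a stationary Markov chain $Z$ on $G_n$ or its reversal, put $\ell_j=-\log P(Z_1,\dots,Z_j|Z_0)$. We say that $Z$ has *rate at least* $\rho$ if

$$\lim_{j\to\infty}\limsup_{n\to\infty}\mathbb E(\rho-\ell_j/j)^+=0.$$

### A. Key Lemmas

**Lemma 1.** *For each $j$ there is $\theta\in(0,1)$ such that the following holds for large $n$. Let $|U|\le\theta n$, and let $Z_0^j=(Z_0,\dots,Z_j)$ be a walk with any distribution, in $G_n$ or its reversal. Then there is a map $g$ from entities to entities with this property. Outside an event of probability at most $1/j$, if $Z_0\in U$ then for some $0\le a\le j$,*

$$Z_i=g(Z_{i-1})\ \ (1\le i\le a),\qquad Z_{i-1}=g(Z_i)\ \ (a<i\le j).\tag{4}$$

Next, let $O$ be an observation that is conditionally independent of $(Z_1,\dots,Z_j)$ given $Z_0$. Let $O'$ be any observation that includes $O$. Define

$$
Q=\log\big(nP(Z_0|O)\big),\quad Q'=\log\big(nP(Z_j|O')\big),\quad J=\log\frac{P(Z_0^j|O')}{P(Z_0^j|O)}.
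$$

**Lemma 2.** *Let $Z$ have rate at least $\rho$, and let $0\le c<\rho$ and $\varepsilon>0$. For every sufficiently large $j$ there is $K\ge0$ such that, for large $n$ and all $O,O'$ as above,*

$$
(Q'-K)^+\le\big((Q-K)^+-j(\rho-c)\big)^++(J-jc)^++\xi,\tag{5}
$$

*where $\xi\ge0$ and $\mathbb E\xi\le\varepsilon j$.*

**Lemma 3.** *(a) The variable $\log(n\mu(V_0))$ is bounded in probability.*

*(b) For uniformly bounded functions $\varphi_n$ on relations,*

$$\lim_{j\to\infty}\limsup_{n\to\infty}\mathbb E\Big|\frac1j\sum_{t=1}^j\varphi_n(V_{t-1},V_t)-\mathbb E\varphi_n(V_0,V_1)\Big|=0.$$

*(c) Both $(V_t)$ and $(V_{-t})$ have rate at least $h$.*

Let $\tau$ be an independent uniform time in $[1,T]$, and put

$$Q_t^-=\log\big(nP(V_t|Y_{\le t})\big),\qquad Q_t^+=\log\big(nP(V_t|Y_{>t+m})\big).$$

**Lemma 4.** *If $C<h$, then $Q_\tau^-$ and $Q_\tau^+$ are bounded above in probability, uniformly over $m$ and the encoder.*

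**Lemma 5.** *Fix $B\subset[1,T]$ with minimum $a$ and maximum $b$. Let $d=b-a+m$ and $V_B=(V_t)_{t\in B}$. On the event that all times in $B$ are hits,*

$$-\log P(V_B)\le|B|\log\Lambda+Cd+Q_a^-+Q_b^++\Xi,\tag{6}$$

*where $\Xi\ge0$ and $\mathbb E\Xi\le\omega(d)+5$.*

### B. Proof of Lemma 1

Let $r=j^2$, and consider the relations spanned by the entities within distance $j$ of $U$. There are at most $(2\Delta)^{j+1}\theta n$ such entities. For small $\theta$, Assumption 2 shows that any $i$ of these relations touch at least $ri/(r+1)$ entities.

By Hall's theorem, each relation can send $r$ tokens to its endpoints so that no entity receives more than $r+1$. The tokens form a bipartite multigraph between relations and entities. By König's edge-coloring theorem, it splits into $r+1$ matchings, and each relation is missed by exactly one of them.

For a walk starting in $U$, at most $j$ matchings miss one of its relations. By averaging, for some matching the probability that $Z_0\in U$ and the walk uses an unmatched relation is at most $j/(r+1)\le1/j$.

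Let $g(v)$ be the other endpoint of the relation matched to $v$, and arbitrary if there is none. Consecutive relations of a walk are distinct, since there are no loops. Hence, in a fully matched walk, if relation $i$ is matched to $Z_i$, then relation $i+1$ must be matched to $Z_{i+1}$. This gives (4). ∎

### C. Proof of Lemma 2

Let $\zeta=-\log P(Z_0^j|Z_j,O')\ge0$. Since $P(Z_0^j|O')=P(Z_0|O)e^{-\ell_j+J}$, we have

$$Q'=Q-\ell_j+J+\zeta.\tag{7}$$

Take $\theta$ from Lemma 1, and let $U=\{v:\Pr(Z_0=v|O)\ge1/(\theta n)\}$. Then $|U|\le\theta n$. Set

$$K=\log(1/\theta)+j\log\Delta+jc,$$

$$\xi=(j\rho-\ell_j)^++\zeta\mathbf 1\{Z_0\in U\}+(\zeta-j\log\Delta)^+.$$

If $Z_0\in U$, then (5) follows directly from (7). Otherwise $Q<\log(1/\theta)$, so $Q'-K\le(J-jc)+(\zeta-j\log\Delta)$, and (5) holds again.

The first term of $\xi$ has mean $o(j)$ by the rate assumption. Here and below, $n\to\infty$ before $j\to\infty$. The third term has mean at most 1, because at most $\Delta^j$ walks of length $j$ end at $Z_j$.

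For the second term, apply Lemma 1 to the conditional law of $Z_0^j$ given $O$. The resulting map $g$ is determined by $O$. Let $b=\lceil\sqrt j\rceil$.

If (4) holds with $a\ge b$, then $(Z_1,\dots,Z_b)$ equals a sequence determined by $(Z_0,O)$. By conditional independence, this has probability at most

$$\Pr(\ell_b<b\rho/2)+e^{-b\rho/2}=o(1).$$

If (4) holds with $a<b$, then $Z_b,\dots,Z_j$ are determined by $(Z_j,O)$. The whole walk then lies in a set of size at most $\Delta^b$ determined by $(Z_j,O')$.

So this last case covers $\{Z_0\in U\}$ except for probability $o(1)$. Using lightness with $M=\Delta^b$ in that case, and with $M=\Delta^j$ on the exception, we get

$$\mathbb E[\zeta\mathbf 1\{Z_0\in U\}]\le b\log\Delta+o(1)\,j\log\Delta+2=o(j).\qquad∎$$

### D. Proof of Lemma 3

(a) The lower tail follows from $\Pr(n\mu(V_0)\le\varepsilon)\le\varepsilon$. For the upper tail, note that $V$ has rate at least $\rho=-\log(1-p_0)$. Apply Lemma 2 with $c=0$ and no observations. Then $J=0$, and $Q$ and $Q'$ have the same law. Taking expectations in (5) gives

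$$\mathbb E\min\{(Q-K)^+,j\rho\}\le\varepsilon j.$$

Hence $\Pr(Q\ge K+j\rho)\le\varepsilon/\rho$. In particular, for each $\varepsilon>0$ there is $c_\varepsilon>0$ such that, for large $n$,

$$|A|\le c_\varepsilon n\ \Longrightarrow\ \mu(A)\le\varepsilon/2.\tag{8}$$

(b) Subtracting $\mathbb E[\varphi_n(V_{t-1},V_t)|V_{t-1}]$ leaves bounded martingale differences, whose average has $L^2$ norm $O(j^{-1/2})$. It therefore suffices to treat a function $u$ of the entity with $|u|\le1$ and mean zero.

Let $\Pi$ be the transition operator and $\psi_i=i^{-1}\sum_{t=0}^{i-1}\Pi^tu$. Since $|\psi_i-\Pi\psi_i|\le2/i$, stationarity gives

$$\mathbb E\big(\psi_i(V_1)-\psi_i(V_0)\big)^2=2\langle\psi_i,\psi_i-\Pi\psi_i\rangle_\mu\le4/i.$$

Suppose that $\mathbb E|\psi_i(V_0)|\ge4\varepsilon$. As $\psi_i$ has mean zero, both $A=\{\psi_i\ge\varepsilon\}$ and $B=\{\psi_i\le-\varepsilon\}$ have measure at least $\varepsilon$. By (8), $|B|>c_\varepsilon n$.

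Let $B_r$ be the set of entities that can reach $B$ in at most $r$ steps. Assumption 1 gives

$$|B_{r+1}|-|B_r|\ge(\gamma/\Delta)\min\{|B_r|,n-|B_r|\}.$$

So $n-|B_r|\le c_\varepsilon n$ for some $r$ independent of $i$ and $n$. By (8), $\mu(A\cap B_r)\ge\varepsilon/2$. The chain therefore starts in $A$ and visits $B$ within $r$ steps with probability at least $\varepsilon p_0^r/2$. It follows that

$$\varepsilon^2p_0^r\le\sum_{t=1}^r\mathbb E|\psi_i(V_t)-\psi_i(V_{t-1})|\le2r/\sqrt i.$$

This fails for $i$ beyond some $i_0(\varepsilon)$. For all such $i$ and large $n$, we thus have $\mathbb E|\psi_i(V_0)|<4\varepsilon$. Part (b) now follows from

$$\mathbb E\Big(\frac1j\sum_{t=0}^{j-1}u(V_t)\Big)^2\le\frac2{j^2}\sum_{i=1}^ji\langle u,\psi_i\rangle_\mu\le\frac{2i_0^2}{j^2}+8\varepsilon.$$

(c) For the forward chain, apply (b) to $-\log\pi_E$. The surprisal of the reversed block differs by $\log\mu(V_j)-\log\mu(V_0)$, which is bounded in probability by (a). This suffices because $0\le(h-\ell_j/j)^+\le h$. ∎

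### E. Proof of Lemma 4

Apply Lemma 2 with $\rho=h$, $c=C$, $Z_i=V_{t+i}$, $O=Y_{\le t}$ and $O'=Y_{\le t+j}$. The required conditional independence holds because the encoder is causal. Let $Y^\circ$ be the at most $j$ new outputs and $X^\circ$ their inputs. Then

$$J=\log\frac{p(Y^\circ|Z_0^j,O)}{W(Y^\circ|X^\circ)}+\log\frac{W(Y^\circ|X^\circ)}{W^*(Y^\circ)}+\log\frac{W^*(Y^\circ)}{p(Y^\circ|O)}.$$

The first term is light, since its denominator is the true density given $O$ and the whole path. The last term is also light. By (2),

$$\mathbb E(J-jC)^+\le\omega(j)+2\le\varepsilon j$$

for large $j$. Write $\bar Q_t=(Q_t^--K)^+\in[0,\log n]$. Then (5) gives

$$\mathbb E\min\{\bar Q_t,j(h-C)\}\le\mathbb E\bar Q_t-\mathbb E\bar Q_{t+j}+2\varepsilon j.$$

Summing over $t\in[1,T]$ and telescoping, we obtain

$$\Pr\big(Q_\tau^-\ge K+j(h-C)\big)\le\frac{2\varepsilon+(\log n)/T}{h-C}.$$

For $Q^+$, repeat the argument with $Z_i=V_{t-i}$, $O=Y_{>t+m}$ and $O'=Y_{>t-j+m}$. Conditional independence now holds because the inputs after time $t+m$ depend only on $V_{>t}$. ∎

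### F. Proof of Lemma 5

Split $Y$ into $Y^-=Y_{\le a}$, $Y^+=Y_{>b+m}$ and the remaining part $Y^\circ$, which has at most $d$ symbols. The Markov property gives $p(Y^-,Y^+|V_B)=p(Y^-|V_a)\,p(Y^+|V_b)$. By Bayes' rule,

$$
\begin{aligned}
\log\frac{P(V_B|Y)}{P(V_B)}={}&Q_a^-+Q_b^++\log\frac{W(Y^\circ|X^\circ)}{W^*(Y^\circ)}\\
&+\log\frac1{n\mu(V_a)}+\log\frac1{n\mu(V_b)}\\
&+\log\frac{p(Y^\circ|V_B,Y^-,Y^+)}{W(Y^\circ|X^\circ)}+\log\frac{p(Y^-)p(Y^+)W^*(Y^\circ)}{p(Y)}.
\end{aligned}
$$

The third term is controlled by (2), and the last four terms are light. When all times in $B$ are hits, $V_B$ lies in a set of size at most $\Lambda^{|B|}$ determined by $Y$. On that event, $-\log P(V_B|Y)-|B|\log\Lambda$ is a fifth light term. Adding the positive parts proves (6). ∎

### G. Proof of Theorem 1

Put $x_n=\log(n/\Lambda)-(C+\delta)m$, which tends to infinity. By Lemma 5 with $B=\{\tau\}$, a hit at $\tau$ implies

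$$x_n+\delta m\le\log(n\mu(V_\tau))+Q_\tau^-+Q_\tau^++\Xi.$$

The first three terms on the right are bounded above in probability by Lemmas 3 and 4. Also $\mathbb E\Xi\le\omega(m)+5=o(x_n+\delta m)$. So the probability of a hit tends to zero. ∎

## Appendix C: Proof of Theorem 2

Consider one segment $V=(V_1,\dots,V_N)$, and let $k=\min\{k_n,\lfloor\log n\rfloor\}$. Then $\log n=o(N)$ and $\log N=o(k)$. Since the constellation is fixed, a competing walk can reuse the points of the true walk at other times. The next two lemmas control this.

### A. Key Lemmas

For walks $v,v'$ with $N$ entities, the *trace* of $v'$ on $v$ is obtained from $v'$ by replacing every entity that does not occur in $v$ with a blank.

**Lemma 6.** *Uniformly in $v$, the number of possible traces is at most $e^{o(N)}$.*

Fix an integer $j$. Call $t\in[1,N]$ *exposed* if any of the following holds:

- $t=1$;
- $V_t$ occurs more than once in $V$;
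- some walk of length between 1 and $j$ leads from an entity of $V$ to $V_t$ and ends with a relation other than $(V_{t-1},V_t)$.

**Lemma 7.** *The expected number of exposed times is $o(N)$.*

### B. Proof of Lemma 6

We first show that at most two walks of a given length $\le k$ join two given entities. Such walks lie in a ball with at most one cycle. If the ball has no directed cycle, they are simple paths, of which there are at most two. If its cycle is directed, every other relation is a bridge and can be crossed only once. The endpoints and the length then determine the walk.

Now cut $[1,N]$ into windows of at most $k$ positions. Within a window, a trace that is not entirely blank is determined by its first and last nonblank positions, the entities there, and the walk between them. The number of traces is therefore at most $(1+2k^2N^2)^{\lceil N/k\rceil}=e^{o(N)}$. ∎

### C. Proof of Lemma 7

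By the preceding count, transition probabilities over $k$ or more steps are at most $2(1-p_0)^k$. Fix $t\ge2$. The probability that some $V_s$ with $|s-t|\ge k$ is within distance $j$ of $V_t$ is at most

$$2N(2\Delta)^{j+1}(1-p_0)^k=o(1).$$

By Assumption 3 and (8), the ball of radius $k$ about $V_t$ is a tree with probability $1-o(1)$. A tree has no closed walk of positive length, and at most one walk between two entities. In that case, no $V_s$ with $|s-t|<k$ can make $t$ exposed. ∎

### D. Proof of Theorem 2

Let $P_D$ be the decoder's prior, and let $V'$ be a sample from its posterior. If the decoder errs at $t$, then $V_t$ has posterior probability at most $1/2$. So its error rate is at most twice that of $V'$, and we bound the latter.

For a pair $(v,v')$, define three subsets of the times that are not exposed in $v$:

- $S_0$: times at which $v_t$ does not occur in $v'$;
- $S_1$: times at which $v_t$ occurs in $v'$ but $v'_t\ne v_t$;
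- $F$: times for which $v'$ uses the relation $(v_{t-1},v_t)$ somewhere.

Every error of $v'$ is at an exposed time or in $S_0\cup S_1$.

*Step 1: Breaking dependence.* Draw an arrow $v_t\to v'_t$ for each $t\in S_0\cup S_1$. There are no loops, and each entity has at most one outgoing arrow. Directed cycles of arrows are thus disjoint, have length at least two, and use only times in $S_1$. Delete the earliest time of each cycle, and call the remaining set of times $B$. Then

$$|B|\ge|S_0|+|S_1|/2.$$

Both $B$ and $F$ are determined by $v$ and the trace. Write $p_{v'}(y)=\prod_tW(y_t|f(v'_t))$. We claim that

$$\mathbb E_f\int p_{v'}(y)\exp\Big(\sum_{t\in B}\iota(f(v_t);y_t)\Big)dy=1.\tag{9}$$

The integral equals $\prod_{t\in B}\chi(f(v_t),f(v'_t))$, where $\chi(x,x')=\int W(y|x)W(y|x')/W^*(y)\,dy$. On the support of $P_X$ we have $\sum_xP_X(x)\chi(x,x')=1$. As the remaining arrows have no directed cycle, some tail is not a head. Its label appears in just one factor, which averages to 1. Removing that arrow and repeating proves (9).

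*Step 2: An information inequality.* Let $\iota_t=\iota(f(V_t);Y_t)$ and $\lambda_t=-\log\pi_D(V_t|V_{t-1})$, with $\lambda_1=0$. Condition on $V=v$. The posterior probability of $v'$ is at most $P_D(v')p_{v'}(Y)/(P_D(v)p_v(Y))$. With (9), this gives

$$
P_D(v)\,\mathbb E\Big[e^{\sum_B\iota_t+\sum_F\lambda_t}\,\Big|\,V=v\Big]\le\sum_{v'}P_D(v')e^{\sum_F\lambda_t}.
$$

A trace forces $v'$ to use the distinct relations indexed by $F$ at specified steps. Its $P_D$-probability is therefore at most $e^{-\sum_F\lambda_t}$. Grouping by traces, Lemma 6 bounds the right side by $e^{o(N)}$. Since $-\log P_D(V)=\log n+\sum_t\lambda_t$, Jensen's inequality yields

$$\mathbb E\sum_{t\in B}\iota_t\le\mathbb E\sum_{t\notin F}\lambda_t+o(N).\tag{10}$$

*Step 3: The left side of (10).* Given $V$, the $\iota_t$ at unexposed times are i.i.d. with mean $C$. Put $\phi(\beta)=\log\mathbb Ee^{\beta(C-\iota_t)}\ge0$. This is finite on $[0,1]$ because $\mathbb Ee^{-\iota_t}\le1$, and $\phi(\beta)/\beta\to0$ as $\beta\downarrow0$.

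Given $V$, the set $B$ has at most $e^{o(N)}$ possible values. Summing over them gives

$$\mathbb Ee^{\beta\sum_B(C-\iota_t)}\le e^{N\phi(\beta)+o(N)}.$$

Apply Jensen's inequality, let $n\to\infty$, and then let $\beta\downarrow0$. We obtain

$$\mathbb E\sum_{t\in B}\iota_t\ge C\,\mathbb E|B|-o(N).\tag{11}$$

*Step 4: The right side of (10).* Let $R$ be the set of times $t\notin F$ for which $V_t$ occurs in $V'$. If $t\in R$ is unexposed and $V'_s=V_t$, then none of the $j$ entities preceding position $s$ in $V'$ occurs in $V$. Such positions $s$ are distinct and more than $j$ apart. By Lemma 7,

$$\mathbb E|R|\le N/j+o(N).$$

The complement of $F$ is covered by $S_0$, $R$ and the exposed times. Moreover, each maximal interval of $F$ is immediately preceded by a time in $R$.

Cut $[2,N]$ into blocks of length $b$ and one remainder. At most $2|R|$ blocks meet both $F$ and its complement. Writing $\Gamma=\Gamma(\pi_E,\pi_D)$, we get

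$$\sum_{t\notin F}\lambda_t\le\Gamma\,|F^c|+\sum_{\text{blocks}}\Big|\sum_{t\in\text{block}}(\lambda_t-\Gamma)\Big|+(2|R|+1)\,b\log\frac1{p_0}.$$

By Lemma 3(b), the middle term has mean at most $N(\varepsilon_b+o(1))$, where $\varepsilon_b\to0$ as $b\to\infty$. Combining this with (10) and (11),

$$(C-\Gamma)\,\mathbb E|S_0|+\tfrac C2\,\mathbb E|S_1|\le N\big(\varepsilon_b+O(b/j)+o(1)\big).$$

Let $n\to\infty$, then $j\to\infty$, then $b\to\infty$. The error rate of $V'$ tends to zero. ∎

## Appendix D: Proof of Theorem 3

The case $C>h$ is Theorem 2 with $\pi_D=\pi_E$. Assume from now on that $C<h$.

### A. Key Lemma

**Lemma 8.** *If $d=O(\log n)$ and $\delta>0$, then with probability tending to one,*

$$-\log P(V_d|V_0)\ge\min\{hd,\log n\}-\delta\log n.$$

### B. Proof of Lemma 8

Apply Lemma 2 with $O=O'=V_0$, $\rho=h$ and $c=0$ to the last $\lfloor d/j\rfloor$ blocks of length $j$ before time $d$. Here $J=0$, and the initial value of $Q$ is at most $\log n$. Iterating (5) gives

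$$\log\big(nP(V_d|V_0)\big)\le K+jh+(\log n-hd)^++\sum_i\xi_i,$$

where $\mathbb E\sum_i\xi_i\le\varepsilon d$. Since $\varepsilon$ is arbitrary, Markov's inequality proves the lemma. ∎

### C. Proof of Theorem 3: Converse

It suffices to treat $\kappa<C$. Indeed, increasing $m$ cannot increase $P_e$, and $(h-C)/(h-\kappa)\to1$ as $\kappa\uparrow C$.

Fix an integer $M\ge2$ and $\delta>0$, and let $s=\lceil\log n/(Mh)\rceil$. Call $t$ *regular* if

$$P(V_t|V_{t-is})\le n^{-i/M+\delta}\qquad\text{for }i=1,\dots,M.$$

By Lemma 8, each time is regular with probability $1-o(1)$. So it suffices to bound $\mathbb E|A|$, where $A$ is the set of regular hits.

We divide $A$ into *clusters*, working within each residue class modulo $s$. If the element of $A$ preceding $t\in A$ in its class is $t-is$ with $i<M$, put the two in the same cluster and give $t$ weight $w(t)=i/M$. Otherwise $t$ starts a cluster and $w(t)=1$. A cluster whose first and last times differ by $yMs$ has total weight $1+y$ and at most $yM+1$ elements. We call $y$ its *span*.

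*Step 1: The total weight is limited by capacity.* First suppose that $Y$ is replaced by an independent copy, and condition on the lists. Fix a residue class $\mathcal T$ and a subset $A_0\subset\mathcal T$, with weights defined from $A_0$.

For $t\in A_0$ of weight $i/M$, consider the event

$$\{V_t\in L_t,\ \ P(V_t|V_{t-is})\le n^{-i/M+\delta}\}.$$

Given $V_{\le t-is}$, it has probability at most $\Lambda n^{-i/M+\delta}$. The corresponding events for earlier elements of $A_0$ are determined by $V_{\le t-is}$. Hence

$$\Pr(A\cap\mathcal T=A_0)\le(\Lambda n^\delta)^{|A_0|}\,n^{-w(A_0)}.$$

Summing over $A_0$ gives $\mathbb E\,n^{w(A\cap\mathcal T)}\le(2\Lambda n^\delta)^{|\mathcal T|}$ under independence.

We return to the true law using the Donsker–Varadhan inequality [21]:

$$\mathbb E_{P_{VY}}\Phi\le I(V;Y)+\log\mathbb E_{P_V\times P_Y}e^\Phi.$$

Take $\Phi=w(A\cap\mathcal T)\log n$, use $I(V;Y)\le CT$, and sum over the $s$ classes. This gives

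$$\frac{\mathbb E\,w(A)}T\le\frac C{Mh}+\delta+o(1).\tag{12}$$

Every cluster has at most $M+1$ elements per unit of weight. Letting $\delta\to0$ and then $M\to\infty$ bounds the fraction of hits by $C/h$. This settles $\kappa=0$.

*Step 2: Long clusters are rare.* Let $0<\kappa<C$, and define $x^*>0$ by

$$1+x^*(1-C/h)=C/\kappa.$$

Fix $x>x^*$. Choose $\delta$ so small that

$$1+x(1-M\delta-C/h)>C/\kappa.\tag{13}$$

Call $t\in A$ *deep* if its cluster extends beyond $t+xMs$. A deep time starts a set $B$ of consecutive cluster elements with span $y\in(x,x+1]$. The number of possible shapes $B-t$ is bounded independently of $n$.

Fix a shape and start it at the uniform time $\tau$. Suppose that it consists of consecutive elements of a cluster. The Markov property, regularity and Lemma 3(a) give

$$-\log P(V_B)\ge\big(1+y(1-M\delta)-o_P(1)\big)\log n,$$

where $o_P(1)$ tends to zero in probability. On the other hand, apply Lemma 5 with $d=yMs+m=O(\log n)$. Together with Lemma 4, it gives

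$$-\log P(V_B)\le\big(Cy/h+C/\kappa+o_P(1)\big)\log n.$$

By (13), these bounds are compatible only with probability $o(1)$. So the expected number of deep times is $o(T)$.

A cluster of span greater than $x$ has at least one deep element and at most $xM+1$ others. The expected number of elements in such clusters is therefore $o(T)$.

*Step 3: Counting hits.* A cluster of span $y\le x$ has at most

$$yM+1\le(1+y)\Big(\frac{Mx}{1+x}+1\Big)$$

elements. By (12) and Step 2,

$$\limsup\frac{\mathbb E|A|}T\le\Big(\frac{Mx}{1+x}+1\Big)\Big(\frac C{Mh}+\delta\Big).$$

Let $\delta\to0$, then $M\to\infty$, then $x\downarrow x^*$. The limiting fraction of hits is at most

$$\frac Ch\cdot\frac{x^*}{1+x^*}=\frac{C-\kappa}{h-\kappa}.$$

Hence $\liminf P_e(m,\Lambda)\ge(h-C)/(h-\kappa)$.

### D. Proof of Theorem 3: Achievability

There is nothing to prove for $\kappa\ge C$. The case $\kappa=0$ follows by using less context and taking a limit. So let $0<\kappa<C'<C<h<h'$, and let $b=\lceil\varepsilon\log n\rceil$ with $\varepsilon$ small. Define

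$$u_i=\Big\lceil\frac{\log n+ibh'}{C'}\Big\rceil,\qquad I=\max\{i\ge0:u_i\le m+(i-1)b\}.$$

For large $n$, the sequence $u_i-ib$ is increasing and $I$ is well defined and bounded.

The encoder works in consecutive frames of $u_I$ slots. We count time from the start of a frame.

- In slots $1,\dots,u_0$, it sends the index of $V_0$.
- For $1\le i\le I$, in slots $u_{i-1}+1,\dots,u_i$, it sends the index of $(V_{(i-1)b+1},\dots,V_{ib})$ among the continuations of $V_{(i-1)b}$ that have probability at least $e^{-bh'}$. There are at most $e^{bh'}$ of these. If the actual continuation is not among them, it sends an arbitrary index.

Each index is protected by a block channel code of rate at most $C'+o(1)$.

This encoder has context $m$. For the first index, $u_0\le m$. For the others, $u_{i-1}\ge ib$ because $h'>C'$ and $\varepsilon$ is small, while $u_i-m\le(i-1)b$. So the required entities are visible in every slot.

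By Lemma 3(b) and the channel coding theorem, each of the boundedly many indices fails with probability $o(1)$. The destination thus recovers $V_1,\dots,V_{Ib}$ with probability $1-o(1)$. The definition of $I$ gives

$$Ib=\frac{C'm-\log n}{h'-C'}+O(b),\qquad u_I=\frac{h'm-\log n}{h'-C'}+O(b).$$

Since $u_I=o(T)$, the recovered fraction is asymptotically at least $(C'-\kappa)/(h'-\kappa)-O(\varepsilon)$. Let $\varepsilon\to0$, $C'\uparrow C$ and $h'\downarrow h$. This matches the converse, already with $\Lambda=1$. ∎

*Proof of Remark 1:* The scheme above delivers each recovered $V_t$ by time $t+m$. For the converse, the lists indexed by $B$ depend only on the outputs up to time $\max B+m$. Lemma 5 then holds with $Y$ truncated at that time and the terms arising from $Y^+$ omitted. The bound on $Q^-$ in Lemma 4 uses only causality. The rest of the proof is unchanged. ∎
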